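# Comparing the Step Size with the Averaging Rate Makes the Analysis of EMA Simpler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential Moving Average (EMA) is the standard way to merge the checkpoints of diffusion and consistency models. Liu et al. (2025) motivate more flexible merging with two theorems: an error bound for the EMA of stochastic gradient descent (SGD), and the fact that a mixture of EMA models is not an EMA model. We give short, self-contained proofs of both. **(a) Convergence.** After a burn-in, the normalized step size $1/n$ is at most $1-\gamma$, where $\gamma$ is the EMA rate. This observation removes the integral estimate on which the original proof rests. It gives a sharper bound, valid at every iteration, which implies the original bound with its exact constants. **(b) Suboptimality.** The ratio of two coordinates of an EMA model determines its rate. This replaces a three-case argument and covers any number of checkpoints, with coefficients of either sign.

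## 1 Introduction

Liu et al. (2025) improve generative models by searching for linear combinations of saved checkpoints. Their main theoretical result, Theorem 3.2, bounds the error of EMA on a strongly convex, possibly non-smooth loss. The bound has three parts: a term of order $1/N$, an exponentially decaying term, and a residual $1-\gamma$.

The hardest part of their proof is an estimate of $\sum_{n\le N}\gamma^{-n}/n$. It uses a differential inequality, an integration, a Riemann sum comparison, a monotonicity claim and L'Hôpital's rule. We show that *this sum need not be estimated*. Its early terms already appear in the statement of the theorem, and its remaining terms fit, one by one, inside the residual. Our proof uses only strong convexity, a telescoping sum and the inequality $e^x\ge 1+x$.

**The paper has the following structure.** Sec. 2 reviews earlier work and identifies what we borrow. Sec. 3 states the theorems, numbered as in Liu et al. Sec. 4 explains the method, and Sec. 5 compares it with the original argument. App. A contains the complete proofs, which invoke no result from the cited papers.

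## 2 Background and Related Work

**SGD on Strongly Convex Losses.** Our starting point, Eq. (6), is the standard one-step inequality; see Lacoste-Julien et al. (2012, Sec. 3.1). The $O(1/n)$ bound on the mean squared distance to the optimum is also classical (Nemirovski et al., 2009; Rakhlin et al., 2012, Lemma 1). We reprove it in a normalization that makes the induction immediate. For the last iterate, Shamir and Zhang (2013) prove the rate $O(\log N/N)$, and Harvey et al. (2019) show that it is tight. More recently, de Feo (2026) improves the constant and proves a matching anytime lower bound for all predetermined step sizes.

**Weight Averaging.** Rakhlin et al. (2012) use the distance bound to control the terms that fail to cancel in an average. Lacoste-Julien et al. (2012, Sec. 5) note the same device for polynomial weights, and Liu et al. (2025) apply it to EMA. We use it too. Telescoping with geometric weights comes from analyses of constant step sizes (Ying and Sayed, 2015; Stich, 2019). Li and Gu (2025) study EMA in the different setting of linear regression.

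The closest work is Appendix A of Liu et al., which contains the only earlier proofs of Thms. 3.2 and 3.3 that we know. Our contributions are the termwise absorption of the noise into the residual, the resulting sharper bound, and the two-coordinate proof of Thm. 3.3.

## 3 Theoretical Results on EMA

### 3.1 Theoretical Convergence Analysis

**Analysis Framework.** Let $f:\mathbb R^d\to\mathbb R$ be $\beta$-strongly convex, with minimizer $\theta^*$. No smoothness is assumed. SGD generates

$$\theta_{n+1}=\theta_n-\frac{\hat g_n}{\beta n},\qquad n\ge1,$$

where $g_n=\mathbb E[\hat g_n\mid\theta_1,\dots,\theta_n]$ is a subgradient of $f$ at $\theta_n$, and $\mathbb E\|\hat g_n\|^2\le G^2$ for a constant $G>0$. Strong convexity, applied at $\theta_n$ and at $\theta^*$, gives

$$\langle g_n,\theta_n-\theta^*\rangle\ge f(\theta_n)-f(\theta^*)+\frac\beta2\|\theta_n-\theta^*\|^2,\tag{1}$$

$$f(\theta_n)-f(\theta^*)\ge\frac\beta2\|\theta_n-\theta^*\|^2.\tag{2}$$

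These imply $\beta\|\theta_n-\theta^*\|\le\|g_n\|$ and $f(\theta_n)-f(\theta^*)\le\|g_n\|^2/\beta$, so all expectations below are finite. We recall the last-iterate bound for comparison only.

**Theorem 3.1** (Shamir and Zhang, 2013). *In this framework, every $N>1$ satisfies $\mathbb E[f(\theta_N)-f(\theta^*)]\le 17G^2(1+\ln N)/(\beta N)$.*

Fix $\gamma\in(0,1)$. As in the convergence theorem of Liu et al., the averaged model is

$$\bar\theta_N=\frac{1-\gamma}{1-\gamma^N}\sum_{n=1}^N\gamma^{N-n}\theta_n .$$

Its weights sum to one. Define

$$m=\left\lceil-\frac1{\ln\sqrt\gamma}\right\rceil,\qquad h(\gamma)=\sum_{j=1}^{m-1}\frac{1-\gamma}{\gamma^j j},\qquad v(\gamma)=h(\gamma)-\frac{1-\gamma}{\gamma^m}.$$

**Theorem 3.2.** *In the framework above, every $N\ge1$ satisfies*

$$\mathbb E[f(\bar\theta_N)-f(\theta^*)]\le\frac{G^2}{\beta}\left(\frac{h(\gamma)\,\gamma^N}{2(1-\gamma^N)}+1-\gamma\right).\tag{3}$$

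*Consequently, for $N>m$,*

$$\mathbb E[f(\bar\theta_N)-f(\theta^*)]\le\frac{G^2}{\beta}\left(\frac1{\gamma(1-\gamma^{N-1})(N+1)}+\frac{v(\gamma)\,\gamma^N}{2(1-\gamma^{N-1})}+1-\gamma\right).\tag{4}$$

Eq. (4) is Theorem 3.2 of Liu et al., with the same hypotheses, range of $N$ and constants. Eq. (3) shows that its $1/N$ term can be deleted together with the negative part of $v(\gamma)$.

### 3.2 Weight Merging and Suboptimality of EMA

For their second theorem, Liu et al. use the recursive form of EMA:

$$\theta_1^\gamma=\theta_1,\qquad \theta_n^\gamma=\gamma\theta_{n-1}^\gamma+(1-\gamma)\theta_n .$$

The theorem says that merging EMA models reaches points that no choice of rate and stopping time can reach.

**Theorem 3.3.** *Let $\theta_1,\dots,\theta_N$ be linearly independent and let $\gamma\in(0,1)$. Take $K\ge2$ indices $1<n_1<\dots<n_K\le N$ and nonzero real numbers $c_1,\dots,c_K$. Then*

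$$\sum_{i=1}^Kc_i\theta_{n_i}^\gamma\ne\theta_n^{\gamma'}\qquad\text{for all }\gamma'\in(0,1)\text{ and }1\le n\le N.\tag{5}$$

Theorem 3.3 of Liu et al. is the case $K=3$ with positive coefficients summing to one.

## 4 Method

Write $\delta=1-\gamma$. After rescaling, one SGD step reads $e_n\le u_n-u_{n+1}+1/n$. Here $e_n$ is the expected excess loss in units of $G^2/(2\beta)$, and $u_n\in[0,1]$ is a rescaled squared distance to the optimum. We split the right side as

$$e_n\le(\gamma u_n-u_{n+1})+\left(\delta u_n+\frac1n\right).$$

The first bracket telescopes under the EMA weights. The second is at most $2\delta$ once $n\ge m$, and $2\delta$ is exactly the residual of the theorem in these units. Each earlier step costs at most an additional $1/n$, and these costs make up $h(\gamma)$.

## 5 Discussion and Conclusion

**Comparison with the Original Proofs.** The table shows what replaces each part of the argument of Liu et al.

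| Task | Liu et al. (2025) | This paper |
|---|---|---|
| Distance bound | Two base cases and an induction with rational estimates | $u_{n+1}$ is at most a convex combination of $u_n$ and $1$ |
| Weighted sum | Summation by parts | The same cancellation, as a direct telescoping sum |
| Noise after burn-in | Differential inequality, integral and Riemann sum | $1/n\le1-\gamma$ |
| Final constants | Monotonicity and L'Hôpital's rule | $e^x\ge1+x$ |
| Thm. 3.3 | Three cases on the spacing of the indices | One coordinate ratio |

**A Step That Is No Longer Needed.** Put $c=-\ln\sqrt\gamma$. After its integral comparison, the original proof bounds $-1/(cm\gamma^m)$ from above by $-1/\gamma^m$. This requires $cm\le1$, which fails unless $1/c$ is an integer. Our argument avoids this step and confirms that the theorem is correct as stated.

In summary, both theorems have short elementary proofs, and both hold in stronger forms. Like the original bound, Eq. (3) keeps the residual $1-\gamma$, so it does not assert an $O(1/N)$ rate for fixed $\gamma$.

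## References

- F. de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.
- N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- X. Li and Q. Gu. Understanding SGD with exponential moving average: A case study in linear regression. arXiv:2502.14123, 2025.
- E. Liu, J. Zhu, Z. Lin, X. Ning, S. Wang, M. B. Blaschko, S. Yekhanin, S. Yan, G. Dai, H. Yang and Y. Wang. Linear combination of saved checkpoints makes consistency and diffusion models better. *ICLR*, 2025. arXiv:2404.02241.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.
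- A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012. arXiv:1109.5647.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013. arXiv:1212.1824.
- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- B. Ying and A. H. Sayed. Performance limits of stochastic sub-gradient learning, Part I: Single agent case. arXiv:1511.07902, 2015.

## Appendix A: Proofs of the Theoretical Results

Define the nonnegative numbers

$$e_n=\frac{2\beta}{G^2}\,\mathbb E[f(\theta_n)-f(\theta^*)],\qquad u_n=\frac{\beta^2(n-1)}{G^2}\,\mathbb E\|\theta_n-\theta^*\|^2 .$$

Note that $u_1=0$.

**Lemma A.1.** *For every $n\ge1$, we have $u_n\le1$ and*

$$e_n\le u_n-u_{n+1}+\frac1n.\tag{6}$$

*Proof.* Expanding the square in the SGD update and applying Eq. (1) gives

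$$\mathbb E\|\theta_{n+1}-\theta^*\|^2\le\Big(1-\frac1n\Big)\mathbb E\|\theta_n-\theta^*\|^2-\frac2{\beta n}\mathbb E[f(\theta_n)-f(\theta^*)]+\frac{G^2}{\beta^2n^2}.$$

Multiplying by $n\beta^2/G^2$ yields Eq. (6). By Eq. (2), $e_n\ge u_n/n$, so $u_{n+1}\le(1-\frac1n)u_n+\frac1n$. Hence $u_n\le1$ by induction. ∎

### A.1 Proof of Theorem 3.2

Put $\delta=1-\gamma$ and $L=\ln(1/\gamma)$. Then $\delta\le L$ and $m=\lceil2/L\rceil$.

**The bound (3).** For $n\ge m$ we have $1/\gamma\ge1+L\ge1+2/n$, that is, $\delta\ge2/(n+2)$. It follows that $\delta u_n+1/n\le2\delta$: if $n\ge2$, then $u_n\le1$ and $1/n\le\delta$; if $n=1$, then $u_1=0$ and $1\le2\delta$. For $n<m$ we use only $u_n\le1$. Thus Eq. (6) gives, for every $n$,

$$e_n\le(\gamma u_n-u_{n+1})+2\delta+\frac{\mathbf 1_{\{n<m\}}}{n}.$$

Average these inequalities over $1\le n\le N$ with the weights $\delta\gamma^{N-n}/(1-\gamma^N)$. The bracket telescopes:

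$$\sum_{n=1}^N\gamma^{N-n}(\gamma u_n-u_{n+1})=\gamma^Nu_1-u_{N+1}\le0 .$$

By convexity of $f$,

$$\frac{2\beta}{G^2}\,\mathbb E[f(\bar\theta_N)-f(\theta^*)]\le2\delta+\frac{\delta}{1-\gamma^N}\sum_{n=1}^{m-1}\frac{\gamma^{N-n}}n=2\delta+\frac{h(\gamma)\gamma^N}{1-\gamma^N}.$$

This is Eq. (3).

**The bound (4).** Let $N>m$ and $k=N+1-m$. Since $(m-1)L\le2$ and $k\ge1$,

$$(N+1)\delta\le(m-1)L+(k+1)L\le2+2kL\le2e^{kL}=2\gamma^{-k}.$$

Therefore

$$h(\gamma)\gamma^N=v(\gamma)\gamma^N+\delta\gamma^{k-1}\le v(\gamma)\gamma^N+\frac2{\gamma(N+1)}.\tag{7}$$

As $h(\gamma)\ge0$, we may replace $1-\gamma^N$ in Eq. (3) by the smaller positive number $1-\gamma^{N-1}$. Substituting Eq. (7) then gives Eq. (4). ∎

### A.2 Proof of Theorem 3.3

Use coordinates $x_1,\dots,x_N$ with respect to the basis $\theta_1,\dots,\theta_N$ of their span. Unrolling the recursion gives

$$\theta_n^\gamma=\gamma^{n-1}\theta_1+(1-\gamma)\sum_{j=2}^n\gamma^{n-j}\theta_j.\tag{8}$$

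Thus $\theta_n^\gamma$ has $x_1>0$. Its ratio $x_2/x_1$ equals $1/\gamma-1>0$ when $n\ge2$, and equals $0$ when $n=1$.

Suppose that $\sum_ic_i\theta_{n_i}^\gamma=\theta_n^{\gamma'}$. Every term on the left satisfies the linear relation $x_2=(1/\gamma-1)x_1$, so the right side does too. This forces $n\ge2$ and $\gamma'=\gamma$.

However, Eq. (8) is a triangular change of basis with nonzero diagonal, so $\theta_1^\gamma,\dots,\theta_N^\gamma$ are linearly independent. A combination of them with at least two nonzero coefficients cannot equal a single one of them. This contradiction proves Eq. (5). ∎
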